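# Tightness of the Goemans-Williamson analysis is undecidable for graphs built from a rooted gadget

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the maximum cut of a graph contains a fraction $A>t_0\simeq 0.84458$ of its edges, a local analysis guarantees the Goemans-Williamson algorithm a ratio of $\arccos(1-2A)/(\pi A)$. This bound is known to be tight, and Alon, Sudakov and Zwick asked whether local analyses always are. We study the question for graphs assembled from weighted copies of a given gadget, for the basic semidefinite relaxation and any fixed rational $t_0<A<1$. If the copies may be placed freely, we give a simple and decidable criterion for tightness. If they must share one root vertex, we prove that no algorithm can decide, given the gadget, whether the bound is tight. For some rooted gadgets the bound is tight but never attained. When it is attained, no computable function of the gadget bounds the size of the smallest worst case instance.

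## 1 Introduction

The MAX CUT algorithm of Goemans and Williamson [GW95] solves a semidefinite relaxation and rounds the resulting vectors with a random hyperplane. An edge that contributes $t$ to the relaxation is cut with probability $h(t)=\arccos(1-2t)/\pi$. An edge by edge comparison gives the guarantee $\alpha=\min_t h(t)/t\simeq0.87856$, the minimum being attained at $t_0\simeq0.84458$. When the maximum cut has relative size $A>t_0$, the same local reasoning gives $h(A)/A$.

Karloff [Kar99] and Alon and Sudakov [AS00] found graphs on which these bounds are tight. Alon, Sudakov and Zwick [ASZ01] covered the range $A<t_0$. They also treated cuts in 3-uniform hypergraphs, where the instance has to be assembled from triangles rather than from single edges. They suggested that their method should supply worst case instances for further problems, and asked whether local analysis is always tight.

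Here we ask how far this program can be carried. We replace the triangle by an arbitrary graph $F$, called a *gadget*, and ask whether $h(A)/A$ is tight on sums of copies of $F$. Throughout, $t_0<A<1$ is a fixed rational number. There are two versions of the question. In the first, the copies are placed freely. In the second, $F$ has a *root* that all copies share. The root plays the part of the constant *false*, as it does in the relaxations of MAX 2-SAT and MAX DI-CUT in [GW95] and in the gadget reductions to MAX CUT in [TSSW00]. A rooted gadget thus defines a Boolean constraint satisfaction problem with a quadratic payoff.

Without a root the program can be completed. The bound is tight if and only if $F$ has a cut of relative size at least $A$ and a vector solution in which every edge contributes exactly $A$ (Theorem 3.1).

With a root it cannot. From a two-counter machine $M$ we compute a rooted gadget for which the following holds (Theorem 5.1).

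- If $M$ halts, the bound is not tight.
- If $M$ enters a cycle, the bound is attained, but only by graphs with at least as many vertices as $M$ visits configurations.
- If $M$ visits infinitely many configurations, the bound is tight but is not attained.

Our worst case instances in this case are edge-disjoint unions of the Hamming graphs of [AS00] and [ASZ01], used in two ways. Some serve as rigid bars, from which we build a linkage that imposes equations on the inner products with the root. Others are split into two halves that belong to different copies of the gadget. Optimality of the semidefinite solution forces the two kinds of halves to balance, and this lets the copies pass real numbers to each other.

Later work on worst case instances has concentrated on unrestricted graphs. Feige and Schechtman [FS02] showed that even the best hyperplane may achieve only $\alpha$. O'Donnell and Wu [OW08] determined the optimal rounding for every cut size, and a recent preprint [Ope26] proves that beating $\alpha$ is NP-hard. As for deciding such properties, it is NP-hard to tell whether the relaxation is exact on a given simple graph [Bha26], while the integrality gap of a constraint satisfaction problem can be computed to any precision [RS09]. Undecidability is known for inequalities between homomorphism densities [HN11] and for several questions on promise constraint satisfaction [Lar25]. We know of no earlier result on deciding whether the analysis of a given rounding algorithm is tight.

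Section 2 reviews the algorithm and derives two necessary conditions for tightness. Section 3 deals with gadgets without a root. The linkages are built in Section 4 and applied to rooted gadgets in Section 5. Section 6 contains some remarks and open problems.

As in [ASZ01], tightness refers to the expected size of the cut and to the least favorable optimal solution of the relaxation. We consider only the relaxation without additional valid constraints. The ratios $h(A)/A$ that we treat come arbitrarily close to $\alpha$, but $\alpha$ itself is not covered.

## 2 The MAX CUT algorithm and its local analysis

Let $G$ be a graph with edge weights $w_{ij}\ge0$, total weight $|G|$ and maximum cut $OPT(G)$. A *solution* assigns a unit vector $v_i$, of any dimension, to each vertex. Its value, and the expected weight of the cut obtained from it, are
$$val=\sum_{i<j}w_{ij}t_{ij}\,,\qquad E[W]=\sum_{i<j}w_{ij}h(t_{ij})\,,\qquad\text{where } t_{ij}=\frac{1-v_i\cdot v_j}{2}\,.$$
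The largest value of a solution is denoted by $z^*(G)$. Put $\rho=1-2A$, and call a solution *equilateral* if $v_i\cdot v_j=\rho$ on every edge.

The local analysis rests on the function
$$\phi(t)=h(t)-h(A)-h'(A)(t-A),$$
which is positive on $[0,1]$ except for a zero at $A$. On $[1/2,1]$ this follows from the strict convexity of $h$. Next, $th'(t)-h(t)$ is strictly increasing on $[1/2,1)$ and vanishes at $t_0$, so $\phi(0)>0$. As $\phi$ is concave on $[0,1/2]$, it is positive there too. Summing over the edges gives
$$E[W]=h(A)|G|+h'(A)\,(val-A|G|)+\sum_{i<j}w_{ij}\phi(t_{ij}).\tag{1}$$
In particular, if $OPT=A|G|$, every optimal solution satisfies $E[W]\ge\frac{h(A)}{A}OPT$.

A *gadget* is a simple unweighted graph $F$ with at least one edge, possibly with a distinguished vertex $o$, its root. An *$F$-graph* is a sum of finitely many copies of $F$, each with a positive weight, whose vertex sets may overlap arbitrarily. If $F$ is rooted, all copies must have the same root. In that case the *height* of a vertex $i$ in a solution is $b_i=v_o\cdot v_i$.

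The analysis is *tight for $F$* if there is a sequence of $F$-graphs, with optimal solutions, for which
$$OPT/|G|\to A\qquad\text{and}\qquad E[W]/OPT\to h(A)/A\,.$$
The bound is *attained* if some $F$-graph and some optimal solution give equality in both.

We use the standard eigenvalue bound; see Lemma 3.2 of [ASZ01], whose proof applies to real weights. Eigenvalues of a regular weighted graph always refer to its adjacency matrix divided by the degree.

**Lemma 2.1** *If $G$ is regular and has smallest eigenvalue $\lambda$, every solution satisfies $val\le\frac{1-\lambda}{2}|G|$. Equality holds if and only if each coordinate of the map $i\mapsto v_i$ lies in the eigenspace of $\lambda$.*

The next lemma describes what a typical copy of $F$ looks like in a nearly worst case instance.

**Lemma 2.2** *Let $G_n$ be $F$-graphs, with solutions such that*
$$\frac{OPT}{|G_n|}\to A\,,\qquad\frac{z^*-val}{|G_n|}\to0\,,\qquad\limsup\frac{E[W]}{|G_n|}\le h(A)\,.$$
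*Choose a copy of $F$ in $G_n$ with probability proportional to its weight, and let $\mu_n$ be the distribution of the Gram matrix of its vectors. Let $\mu$ be the weak limit of a subsequence of the $\mu_n$. Then:*

*(a) $\mu$ is supported on equilateral solutions of $F$.*

*(b) If $F$ is rooted, then for every continuous $f:[-1,1]\to\mathbb R$,*
$$E_\mu\Big[\sum_{i\in V(F)}f(b_i)\sum_{j\sim i}(b_j-\rho b_i)\Big]=0\,.\tag{2}$$

Such a limit always exists, since the Gram matrices range over a compact set.

**Proof.** We have $\liminf val/|G_n|\ge A$, so by (1) the weighted average of $\phi(t_{ij})$ tends to 0. Hence $\sum_{ij\in E(F)}\phi(t_{ij})$ has expectation 0 under $\mu$. This proves (a).

For (b), replace each $v_i$ by the unit vector in the direction of $v_i+\epsilon f(b_i)v_o$. This vector is $v_i+\epsilon f(b_i)(v_o-b_iv_i)+O(\epsilon^2)$, with a constant depending only on $f$. The value therefore changes by
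$$-\frac\epsilon2\sum_i f(b_i)\sum_jw_{ij}\big(b_j-(v_i\cdot v_j)b_i\big)+O(\epsilon^2|G_n|)\,.$$
The double sum splits over the copies of $F$. When divided by $|G_n|$, it converges along the subsequence to $Y/|F|$, where $Y$ is the left hand side of (2). The value cannot increase by more than $o(|G_n|)$, so $-\epsilon Y\le O(\epsilon^2)$ for all small $\epsilon$ of either sign. Thus $Y=0$. $\square$

## 3 Worst case instances for gadgets without a root

For these gadgets, tightness can be read off a single copy.

**Theorem 3.1** *Let $t_0<A<1$ be rational and let $F$ be a gadget without a root. The analysis is tight for $F$ if and only if $OPT(F)\ge A|F|$ and $F$ has an equilateral solution. In particular, tightness is decidable for such gadgets.*

We use the sphere graph with a planted cut, as in [FS02] and [OW08]. We discretize it so that the natural solution remains exactly optimal. Two classical facts are needed.

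First, for every $d\ge2$ and $n$ there is a finite set $X\subset S^{d-1}$ on which every polynomial of degree at most $n+1$ has the same average as on the sphere [SZ84].

Second, let $\mathcal T$ be the operator that averages a function on $S^{d-1}$, $d\ge3$, over the points having inner product $\rho$ with a given point. On spherical harmonics of degree $k$ it has the eigenvalue $E[(\rho+i\sqrt{1-\rho^2}\,\zeta)^k]$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$ (see [Mül66]). This equals 1 for $k=0$ and $\rho$ for $k=1$. For $k\ge2$ its absolute value is at most
$$\beta=\rho^2+\frac{1-\rho^2}{d-1}\,.$$

**Proof of Theorem 3.1.** The first condition is necessary because $OPT(G)/|G|\le OPT(F)/|F|$ for every $F$-graph $G$. The second is necessary by Lemma 2.2(a). Both are decidable, the second being a finite system of real polynomial equations with rational coefficients.

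Suppose both hold. Let $(u_p)_{p\in V(F)}$ be an equilateral solution in $S^{d-1}$, where $d$ is so large that $\beta<|\rho|$. Take $X$ as above. For $v\in S^{d-1}$ and $x\in X$ put
$$k(v,x)=\frac{(1+v\cdot x)^n}{\sum_{x'\in X}(1+v\cdot x')^n}\,.$$
By the choice of $X$, the denominator does not depend on $v$. Hence, if $v$ is uniform and $x$ is drawn from $k(v,\cdot)$, then $x$ is uniform in $X$. Moreover,
$$E[x\mid v]=\kappa v\,,\qquad E[v\mid x]=\kappa x\,,\qquad\text{where }\ \kappa=\frac{E[\tau(1+\tau)^n]}{E[(1+\tau)^n]}\,,\tag{3}$$
and $\tau$ is a coordinate of a uniform point of $S^{d-1}$. As $n$ grows, $\kappa\to1$. Put $\rho'=\kappa^2\rho$ and take $n$ so large that $\beta<|\rho'|$. Fix an integer $L\ge|V(F)|$ with $1/(L-1)<|\rho'|$.

Make three independent random choices.

1. Choose a uniform orthogonal matrix $O$, and draw each $x_p$ independently from $k(Ou_p,\cdot)$.
2. Choose signs $\sigma_p$, with a distribution invariant under a global sign change, so that the average of $E[\sigma_p\sigma_q]$ over the edges of $F$ is $\rho'$. A mixture of a maximum cut and the empty cut achieves this, since $OPT(F)\ge A|F|$ and $\rho\le\rho'<0$.
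3. Choose a uniform injection $\iota:V(F)\to\{1,\dots,L\}$.

The map $p\mapsto(x_p,\sigma_p,\iota(p))$ defines a random copy of $F$. Let $G$ be the $F$-graph in which the weight of each copy is its probability.

The distribution of $(x_p,x_q)$ is the same for all edges $pq$. Hence $G$ is regular, and its normalized adjacency matrix is a tensor product $P_1\otimes P_2\otimes P_3$. The eigenvalues of $P_2$ are $1$ and $\rho'$, and those of $P_3$ are $1$ and $-1/(L-1)$. By (3), $P_1$ multiplies linear functions by $\rho'$.

Suppose $f:X\to\mathbb R$ is orthogonal to the constant and linear functions. By (3), the same holds on the sphere for $\tilde f(v)=\sum_xk(v,x)f(x)$. Therefore, with inner products taken under the uniform measures,
$$|\langle f,P_1f\rangle|=|\langle\tilde f,\mathcal T\tilde f\rangle|\le\beta\|\tilde f\|^2\le\beta\|f\|^2 .$$
Thus every eigenvalue of each factor is 1 or has absolute value at most $|\rho'|$, and the smallest eigenvalue of $G$ is $\rho'$.

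By Lemma 2.1, the cut $(x,\sigma,l)\mapsto\sigma$ and the solution $(x,\sigma,l)\mapsto x$ both have value $z^*=\frac{1-\rho'}{2}|G|$. As $n\to\infty$ we have $\rho'\to\rho$, and $x_p-Ou_p\to0$ in probability. Hence $OPT/|G|\to A$ and $E[W]/|G|\to h(A)$. $\square$

## 4 Linkages made of Hamming graphs

Let $m$ be such that $Am$ is an even integer. The vertices of the *Hamming graph* $H_m$ are the vectors in $\{-1,1\}^m$ with an even number of negative entries. Two of them are adjacent if they differ in exactly $Am$ coordinates. The smallest eigenvalue of $H_m$ was found in [AS00], and its rigidity is known from the theory of vector colorings [GRRSV19]. We include a short proof of what we need.

**Lemma 4.1** *For all sufficiently large such $m$, the smallest eigenvalue of $H_m$ is $\rho$, and its eigenspace is spanned by the $m$ coordinate functions. The equilateral solutions are exactly those of the form $v_x=\sum_ix_ie_i$, where $e_1,\dots,e_m$ are orthogonal vectors of length $1/\sqrt m$.*

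**Proof.** The graph is a Cayley graph of an abelian group whose characters are $\prod_{i\in I}x_i$ with $|I|\le m/2$. For $|I|=k$ the eigenvalue is $\lambda_k=E[(-1)^{|I\cap U|}]$, where $U$ is a random set of $Am$ coordinates. Thus $\lambda_1=\rho$.

Choose $k_0$ with $(A^2+(1-A)^2)^{k_0}<|\rho|$. For $2\le k<k_0$ we have $\lambda_k\to\rho^k>\rho$ as $m\to\infty$. For $k_0\le k\le m/2$, fix $k_0$ disjoint pairs, each having exactly one element in $I$. Exchanging the elements of the first pair that $U$ splits reverses the sign of $(-1)^{|I\cap U|}$. So $|\lambda_k|$ is at most the probability that no pair is split. This probability does not depend on $k$ and tends to $(A^2+(1-A)^2)^{k_0}$. The first assertion follows.

By Lemma 2.1, an equilateral solution has the form $v_x=\sum_ix_ie_i$. For $m\ge5$ the characters $1$ and $x_ix_j$, $i<j$, are distinct. The identity $\|v_x\|^2=1$ therefore forces the $e_i$ to be orthogonal. The edges now give $\sum_{i\in U}\|e_i\|^2=A$ for all $U$ of size $Am$, so the lengths are equal. The converse is immediate. $\square$

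From now on we use only values $m\ge5$ for which the first assertion holds. They can be recognized by computing the $\lambda_k$.

**Lemma 4.2** *For every rational $-1<s<1$ one can compute a graph $H_m$ and two of its vertices $p,q$ with the following properties.*

*(a) Two unit vectors $v_p,v_q$ extend to an equilateral solution if and only if $v_p\cdot v_q=s$.*

*(b) Any two unit vectors $v_p,v_q$ extend to a solution of value $z^*(H_m)=A|H_m|$. Any choice of sides for $p$ and $q$ extends to a cut of that size.*

**Proof.** Choose $m$ so that $(1-s)m/2$ is also an even integer. Let $p$ be the all-ones vector, and let $q$ have $(1-s)m/2$ negative entries. Then (a) follows from Lemma 4.1.

For (b), choose $i,j$ with $q_i=1$ and $q_j=-1$, and put
$$v_x=x_i\,\frac{v_p+v_q}{2}+x_j\,\frac{v_p-v_q}{2}\,.$$
These are unit vectors, and they form an optimal solution by Lemma 2.1. If $v_p,v_q\in\{-1,1\}$, they form a cut. $\square$

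We call this graph a *bar* with *ends* $p,q$ and *parameter* $s$. A *linkage* consists of a set of *joints*, one of which is the root $o$, and of bars connecting some pairs of joints. Each pair carries at most one bar, and different bars share no vertices other than their ends. By Lemma 4.2(a), finding an equilateral solution of a linkage amounts to giving the joints unit vectors with the prescribed inner products. We identify a joint $p$ with its vector and write $b(p)$ for its height. A *new direction* is a unit vector orthogonal to all vectors chosen so far.

Making linkages compute is an old idea, going back to Kempe (see [KM02]). The version we need constrains the heights of certain joints while leaving their vectors otherwise free.

**Lemma 4.3** *Let $\Sigma$ be a finite system in real unknowns $y_1,\dots,y_N$, consisting of nonconstant affine equations with rational coefficients and of implications "$y_i=1\Rightarrow y_j=0$" with $i\ne j$. Let $B_1,\dots,B_N$ be positive integers, and put $K=2N$ and $\eta=1/(K^2\max_iB_i)$. One can compute a linkage with distinguished joints $p_1,\dots,p_N$, in which no bar connects two of $o,p_1,\dots,p_N$, such that:*

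*(a) In every equilateral solution, the numbers $y_i=b(p_i)/\eta$ satisfy $\Sigma$, and $|y_i|\le KB_i$.*

*(b) Suppose that $y$ satisfies $\Sigma$, that $|y_i|\le B_i$ for all $i$, and that each unknown in the premise of an implication is 0 or 1. Then any unit vectors $o,p_1,\dots,p_N$ with $b(p_i)=\eta y_i$ extend to an equilateral solution.*

**Proof.** We first describe a component. Let $w,z_1,\dots,z_r$ be joints, where the $z_i$ are already forced to be orthonormal. Let $c_1,\dots,c_r$ be rationals with $0<\sum c_i^2<1$. By Lagrange's theorem, $1-\sum c_i^2=\gamma_1^2+\dots+\gamma_4^2$ for some rationals $\gamma_j$. Add four joints $d_1,\dots,d_4$, with bars that make them orthogonal to each other, to $o$ and to the $z_i$. Add bars that prescribe $w\cdot z_i=c_i$ and $w\cdot d_j=\gamma_j$. We then say that $w$ is *tied* to $\sum c_iz_i$.

Vectors for the $d_j$ exist if and only if
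$$w\cdot z_i=c_i\ \text{ for all } i\,,\qquad\text{and}\qquad b(w)=\sum_ic_i\,b(z_i)\,.\tag{4}$$
Indeed, if they exist then $w=\sum c_iz_i+\sum\gamma_jd_j$, since $w$ is a unit vector, and (4) follows. Conversely, (4) implies that $w'=w-\sum c_iz_i$ is orthogonal to $o$ and to the $z_i$, and has squared length $\sum\gamma_j^2$. The span of $w'$ and three new directions then has an orthonormal basis $d_1,\dots,d_4$ with $w'=\sum\gamma_jd_j$.

The linkage starts with joints $a_1,\dots,a_N$, made pairwise orthogonal by bars. Define $y_i=KB_i\,b(a_i)$, and add the following.

1. For each $i$, add a joint $p_i$ tied to $\eta KB_i\,a_i$.
2. Write each equation of $\Sigma$ as $\sum c_ib(a_i)=c$, scaled so that $\sum c_i^2<1$ and $|c|<1$. Add a joint $w$ tied to $\sum c_ia_i$, and a bar prescribing $w\cdot o=c$.
3. For each implication $y_i=1\Rightarrow y_j=0$, add a joint $z$, tie $a_i$ to $\gamma z$ where $\gamma=1/(KB_i)$, and add a bar prescribing $z\cdot a_j=0$.

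In an equilateral solution, (4) shows that $b(p_i)=\eta y_i$ and that the equations hold. Clearly $|y_i|\le KB_i$. In step 3 we have $b(z)=y_i$, so $y_i=1$ forces $z=o$ and hence $b(a_j)=0$. This proves (a).

For (b), fix $i$ and write $c=\eta KB_i$ and $s=y_i/(KB_i)$. Then $c\le1/K$, $|s|\le1/K$ and $b(p_i)=cs$. The vector
$$g_i=\frac{c(1-s^2)\,p_i+s(1-c^2)\,o}{1-c^2s^2}$$
satisfies $g_i\cdot p_i=c$, $g_i\cdot o=s$ and $\|g_i\|\le c+|s|\le1/N$. The Gram matrix $\Gamma$ of $g_1,\dots,g_N$ therefore has trace at most 1, and $I-\Gamma$ is positive semidefinite. Choose vectors $f_i$ with Gram matrix $I-\Gamma$ in the span of new directions, and put $a_i=g_i+f_i$. The $a_i$ are orthonormal, have the right heights, and satisfy (4) in step 1.

In step 2, let $w$ be $\sum c_ia_i$ plus the multiple of a new direction that makes it a unit vector. In step 3, take $z=o$ if $y_i=1$. If $y_i=0$, let $z$ be $\gamma a_i$ plus $\sqrt{1-\gamma^2}$ times a new direction. In each case (4) holds, and so does the condition imposed by the additional bar. $\square$

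## 5 Worst case instances for rooted gadgets

A *two-counter machine* has states $1,\dots,Q$ and two nonnegative integer counters. Each state either halts or carries an instruction of one of two forms, applied to one of the counters:

- increase the counter and go to $q'$;
- if the counter is zero go to $q'$, and otherwise decrease it and go to $q''$.

A *configuration* is a triple $(q,i,j)$ of a state and two counter values. The *run* of the machine starts at $(1,0,0)$. It is undecidable whether the run halts [Min67].

**Theorem 5.1** *Let $t_0<A<1$ be rational. Given a two-counter machine $M$, one can compute a rooted gadget $F$ with the following properties.*

*(i) If $M$ halts, there is a $\delta>0$ such that*
$$E[W]\ge\Big(\frac{h(A)}A+\delta\Big)OPT$$
*for every $F$-graph $G$ with $\big|OPT/|G|-A\big|\le\delta$ and every solution of value at least $z^*-\delta|G|$.*

*(ii) If $M$ does not halt, then for every $\epsilon>0$ there is a simple unweighted $F$-graph $G$ with $OPT=z^*=A|G|$, and an optimal solution in which all but $\epsilon|G|$ of the edges have inner product $\rho$. In particular, the analysis is tight for $F$.*

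*(iii) The bound is attained if and only if $M$ runs forever through finitely many configurations. An $F$-graph attaining it has at least as many vertices as the run has distinct configurations.*

We first express the run as a balance condition on quadruples of reals. Representing a counter by a power of a fixed base is standard in the study of piecewise affine maps (see [BBKPT01]). Here both counters must fit into one number, so each step also has to certify that it has decoded them correctly.

Let $K$ be a positive integer, to be fixed later, and put $T=8K(Q+1)$. Write
$$[q,\xi_1,\xi_2]=8Kq+\xi_1+2\xi_2\,.$$
The *code* of the configuration $(q,i,j)$ is $[q,4^{-i},4^{-j}]$. Distinct configurations have distinct codes. Let $c_0$ be the code of $(1,0,0)$.

A quadruple $(t;t_1,t_2,t_3)$ has *head* $t$ and *tails* $t_1,t_2,t_3$. It is *legal* if, for some parameters $\xi_1,\xi_2\in[-K,K]$, it is given by one of the following *rules*. There are two counter rules,
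$$(1;0,0,0)\qquad\text{and}\qquad(\xi_1;4\xi_1,0,0)\,.$$
A state $q$ that increases the first counter has the rule
$$\big([q,\xi_1,\xi_2];\ \xi_1,\ \xi_2,\ [q',\xi_1/4,\xi_2]\big)\,.$$
A state $q$ that tests the first counter has the two rules
$$\big([q,1,\xi_2];\ 1,\ \xi_2,\ [q',1,\xi_2]\big)\qquad\text{and}\qquad\big([q,\xi_1,\xi_2];\ 4\xi_1,\ \xi_2,\ [q'',4\xi_1,\xi_2]\big)\,.$$
States that act on the second counter have the corresponding rules acting on $\xi_2$. Halting states have no rules. The number $R$ of rules does not depend on $K$.

We write $\mathcal L(\cdot)$ for the distribution of a random variable, so that $\mathcal L(c_0)$ is a point mass.

**Lemma 5.2** *Suppose that a random legal quadruple satisfies*
$$4\mathcal L(t)=\mathcal L(c_0)+\mathcal L(t_1)+\mathcal L(t_2)+\mathcal L(t_3)\,.\tag{5}$$
*Then $M$ does not halt, and the support $S$ of $t$ contains the code of every configuration of the run.*

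**Proof.** The legal quadruples form a compact set. So every point of $S$ is the head of a legal quadruple in the support of the joint distribution. By (5), the tails of that quadruple lie in $S$, and so does $c_0$.

Let $C=\{0,1,4^{-1},4^{-2},\dots\}$. We claim that $S\cap[-4K,4K]\subseteq C$. The heads of the rules of the states are at least $5K$, so a point $x$ of this set is the head of a counter rule. Hence either $x=1$, or $4x$ lies in the same set. Repeating the argument, either $4^ix=1$ for some $i\ge0$, or the sequence $4^ix$ is bounded and $x=0$. This proves the claim.

Now suppose that the code of $(q,i,j)$ lies in $S$. Take a legal quadruple with this head and with tails in $S$. The head is within 3 of $8Kq$, so it comes from a rule of the state $q$. In particular, $q$ does not halt.

Write the head as $[q,\xi_1,\xi_2]$, as in that rule. The first two tails lie in $C$ by the claim, and hence $\xi_1,\xi_2\in C$. We also have
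$$\xi_1+2\xi_2=4^{-i}+2\cdot4^{-j}.$$
Uniqueness of finite binary expansions gives $\xi_1=4^{-i}$ and $\xi_2=4^{-j}$. If $q$ tests the first counter, its first rule requires $i=0$. Its second rule requires $4\xi_1\in C$, that is, $i\ge1$. The same applies to the second counter. In every case the third tail is the code of the next configuration, and the lemma follows by induction. $\square$

Call a quadruple *good* if it is legal with $\xi_1,\xi_2\in[0,1]$. Say that a quadruple *supplies* the four numbers $t,t,t,t$ and *demands* the four numbers $c_0,t_1,t_2,t_3$. A nonempty finite list of quadruples with entries in $[0,T]$ is *balanced* if every number is supplied exactly as often as it is demanded.

**Lemma 5.3** *If $M$ does not halt, then for every $\epsilon>0$ there is a balanced list in which all but an $\epsilon$ fraction of the quadruples are good. If, in addition, the run visits only finitely many configurations, there is a balanced list of good quadruples.*

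**Proof.** Let $S_0$ consist of 0, the codes of the configurations of the run, and the numbers $4^{-i}$ for which some counter reaches the value $i$. For each $x\in S_0$ the rules provide a good quadruple with head $x$ and tails in $S_0$. Fix one.

If $S_0$ is finite, consider the Markov chain that moves from $x$ to a random one of the four demands of its quadruple. It has a rational stationary distribution. Clearing denominators gives the multiplicities of a balanced list.

In general, label the full ternary tree of depth $d$ as follows. The top node gets $c_0$, and the children of a node labeled $x$ get the three tails of the quadruple of $x$. For each node at depth $k$, put $4^{d-k}$ copies of its quadruple in the list. At the $3^d$ leaves, replace all three tails by $c_0$.

A node at depth $k\ge1$ supplies its label $4^{d-k+1}$ times, which exactly meets the corresponding demand of its parent. All remaining supplies and demands equal $c_0$. They are equal in number, since each quadruple has four of each, so the list is balanced. It has $4^{d+1}-3^{d+1}$ members, and at most $3^d$ of them are not good. Taking $d$ large completes the proof. $\square$

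**Proof of Theorem 5.1.**

*The gadget.* Fix a Hamming graph $H=H_m$, and let $\Delta$ be its degree. Split it into two spanning subgraphs. The graph $H^{\times}$ consists of the edges whose ends differ in the first coordinate, and $H^{=}$ consists of the other edges. They are regular, of degrees $A\Delta$ and $(1-A)\Delta$.

The gadget has $R+4$ *supply ports*, which are copies of $H^\times$, and $R+4$ *demand ports*, which are copies of $H^=$. The ports are vertex disjoint. They are attached to the linkage of a system $\Sigma$ with the following unknowns:

- $t,t_1,t_2,t_3,\xi_1,\xi_2$;
- a selector $s_r$ for each rule $r$;
- four unknowns $e_{r,0},\dots,e_{r,3}$ for each rule $r$;
- an unknown $y_{\pi,x}$ for each vertex $x$ of each port $\pi$.

Their number $N$ does not depend on $K$, so we may now set $K=2N$. Put $D=K(T+1)+1$. Give each port $\pi$ a *label* $\ell_\pi$, as follows:
$$\begin{array}{ll}\text{supply ports:}& t,\ t,\ t,\ t,\quad D+1,\ D,\ \dots,\ D;\\ \text{demand ports:}& c_0,\ t_1,\ t_2,\ t_3,\quad D+s_1,\ D+s_2,\ \dots,\ D+s_R.\end{array}$$

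The system $\Sigma$ says that:

- $\sum_rs_r=1$;
- $(e_{r,0},\dots,e_{r,3})$ is the difference between $(t,t_1,t_2,t_3)$ and the quadruple that rule $r$ forms from $\xi_1,\xi_2$;
- $s_r=1\Rightarrow e_{r,k}=0$, for all $r$ and $k$;
- $y_{\pi,x}=x_1(D+\ell_\pi)$, where $x_1=\pm1$ is the first coordinate of the vertex $x$.

Take the bound $B_i=1$ for $\xi_1,\xi_2$ and the selectors, and $B_i=T$ for $t,t_1,t_2,t_3$. The remaining unknowns are affine functions of these. Give them bounds large enough to follow from the preceding ones.

Let $F$ be the linkage of Lemma 4.3 together with the edges of the ports, where the vertex $x$ of the port $\pi$ is the distinguished joint of $y_{\pi,x}$. This is a simple graph, and it is computable from $M$.

*Proof of (i).* Suppose that no such $\delta$ exists. Taking $\delta=1/n$ gives a sequence to which Lemma 2.2 applies. Draw an equilateral solution of $F$ from its limit $\mu$. By Lemma 4.3(a), it defines a random solution of $\Sigma$ with
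$$|\xi_1|,|\xi_2|,|s_r|\le K\qquad\text{and}\qquad|t|,|t_k|\le KT\,.$$
The vertex $x$ of the port $\pi$ has height $x_1\tau_\pi$, where $\tau_\pi=\eta(D+\ell_\pi)\in[\eta,1]$.

We evaluate (2) separately on the bars and on the ports. By Lemma 4.1, the heights on a bar lie in its eigenspace of $\rho$. Hence the edges of a bar contribute 0 at each of its vertices, including its ends. At a vertex of height $b$, the edges of a supply port contribute to the inner sum of (2) the amount
$$A\Delta(-b-\rho b)=-2A(1-A)\Delta b\,,$$
while the edges of a demand port contribute
$$(1-A)\Delta(b-\rho b)=2A(1-A)\Delta b\,.$$
Half the vertices of each port have $x_1=1$. If $f$ vanishes on $[-1,0]$, equation (2) therefore becomes
$$\sum_{\pi\text{ supply}}E[\tau_\pi f(\tau_\pi)]=\sum_{\pi\text{ demand}}E[\tau_\pi f(\tau_\pi)]\,.$$
Here $\tau f(\tau)$ can be any continuous function on $[\eta,1]$. It follows that
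$$\sum_{\pi\text{ supply}}\mathcal L(\ell_\pi)=\sum_{\pi\text{ demand}}\mathcal L(\ell_\pi)\,.\tag{6}$$

The first four labels of each kind are at most $KT$, and the others are at least $D-K>KT$. So (6) holds for the two groups separately. For the second group it shows that each $s_r$ is almost surely 0 or 1. As $\sum s_r=1$, some selector equals 1, and the implications make $(t;t_1,t_2,t_3)$ legal. For the first group, (6) is exactly (5). By Lemma 5.2, $M$ does not halt. This proves (i).

*Proof of (ii).* Take a balanced list from Lemma 5.3, and one copy of $F$ for each of its members. For a good quadruple, set the selector of its rule to 1 and the others to 0. For any other quadruple, set $s_1=1$ and the others to 0. Every port now has a numerical label, and there is a label preserving bijection from the supply ports to the demand ports.

Take two layers, each containing all these copies, and identify all the roots. Identify each supply port, vertex by vertex, with the matching demand port in the other layer. No two vertices of the same copy are identified. Each identified pair of ports forms a copy of $H=H^\times\cup H^=$. Each bar has at most one end that is shared with another copy. The result is thus a simple unweighted $F$-graph $G$.

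This graph is an edge-disjoint union of Hamming graphs, namely the identified pairs of ports and the bars. Hence $z^*(G)\le A|G|$. Cut each identified pair according to the first coordinate, place the other joints arbitrarily, and extend the cut to the bars by Lemma 4.2(b). This shows that $OPT=z^*=A|G|$.

We now construct a second optimal solution. Fix a vector $v_o$. For an identified pair with label $\ell$, let $\tau=\eta(D+\ell)$. Then $0<\tau\le1/K^2\le1/\sqrt m$. So there are orthogonal vectors $e_1,\dots,e_m$ of length $1/\sqrt m$ with $e_1\cdot v_o=\tau$ and $e_i\cdot v_o=0$ for $i>1$. Give the vertex $x$ the vector $\sum x_ie_i$. All edges of the pair have inner product $\rho$, and $x$ has height $x_1\tau$.

A good quadruple determines a solution of $\Sigma$ that meets the hypotheses of Lemma 4.3(b). In a copy belonging to such a quadruple, the port vertices already have the required heights. Give the other distinguished joints any vectors of the required heights. The lemma extends these vectors to an equilateral solution of the copy.

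In the remaining copies, give the unassigned joints arbitrary unit vectors, and extend to the bars by Lemma 4.2(b).

Each Hamming graph in the decomposition of $G$ now has its optimal value, so the solution is optimal. All but an $\epsilon$ fraction of the copies are equilateral. This proves (ii).

*Proof of (iii).* If $M$ runs forever through finitely many configurations, apply the last construction to a balanced list of good quadruples. The solution is then equilateral, and $E[W]=h(A)|G|$.

Conversely, suppose that $G$ attains the bound. Apply the proof of (i) to the constant sequence $G_n=G$. Then $\mu$ is the distribution of a random copy in $G$ itself. By Lemma 5.2, $M$ does not halt, and the code $c$ of each configuration of the run is the value of $t$ in some copy. Hence $G$ has a vertex of height $\eta(D+c)$ for each such $c$, and these heights are distinct. $\square$

**Corollary 5.4** *Fix a rational $t_0<A<1$. No algorithm decides, given a rooted gadget $F$, whether the analysis is tight for $F$, and none decides whether the bound is attained. When the bound is attained, no computable function of $F$ bounds the order of the smallest $F$-graph attaining it. There is also a rooted gadget for which the analysis is tight but the bound is not attained.*

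**Proof.** The first statement follows from (i) and (ii). For the last one, take a machine that increases a counter forever.

For the other two, given $M$, obtain $M'$ by giving each halting state $q$ the instruction that tests the first counter and returns to $q$ in both cases. Then $M'$ never halts. If $M$ halts after $n$ steps, $M'$ visits finitely many configurations, and at least $n$ of them. Let $F$ be the gadget of $M'$. By (iii), a computable bound on the order would bound $n$, and would thus solve the halting problem.

A test for attainment would solve it too. If the answer for $F$ is negative, $M$ does not halt. If it is positive, we simulate $M$ until it halts or repeats a configuration. $\square$

## 6 Concluding remarks

The failure of tightness in Theorem 5.1(i) cannot be seen in a single copy of the gadget. Whatever $M$ is, $F$ has an equilateral solution, obtained from the good quadruple $(1;0,0,0)$ as in the proof of (ii). It also satisfies $OPT(F)\ge A|F|$: cut the ports according to a random coordinate and extend to the bars. By Theorem 3.1, the analysis is always tight for the same graph $F$ once its root is forgotten. The undecidability is caused entirely by the one shared vertex.

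The condition on the size of the maximum cut can be traded for a constant in the objective. Take $A=6/7$, so that $h'(A)=7/(\pi\sqrt6)\simeq0.9096$, and let
$$c=\frac{Ah'(A)-h(A)}{1-h'(A)}>0\,.$$
Consider the constraint satisfaction problem in which a copy of $F$ pays $c|F|$ plus the number of its edges that are cut. Then (1) reads
$$E[W]+c|G|=h'(A)\,(val+c|G|)+\sum_{i<j}w_{ij}\phi(t_{ij})\,.$$
So local analysis guarantees the ratio $7/(\pi\sqrt6)$ on all instances. This ratio is approached exactly when both the last sum and $z^*-OPT$ are $o(|G|)$, which is equivalent to tightness for $F$. It is therefore undecidable, given $F$, whether $7/(\pi\sqrt6)$ is the true performance ratio of hyperplane rounding for this problem.

Two questions remain open. The first concerns the range $A\le t_0$ studied in [ASZ01], where the bound is $\alpha$ itself. Our bars need the critical inner product to be rational, and we do not know whether tightness is decidable in that range. The second is whether Theorem 5.1 survives the addition of triangle inequalities or other valid constraints. The perturbation used in Lemma 2.2 need not preserve such constraints, and the solutions built in Section 5 need not satisfy them.

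## References

[AS00] N. Alon and B. Sudakov. Bipartite subgraphs and the smallest eigenvalue. *Combinatorics, Probability and Computing*, 9:1–12, 2000.

[ASZ01] N. Alon, B. Sudakov, and U. Zwick. Constructing worst case instances for semidefinite programming based approximation algorithms. In *Proc. 12th SODA*, pages 92–100, 2001. Journal version in *SIAM Journal on Discrete Mathematics*, 15:58–72.

[BBKPT01] V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255:687–696, 2001.

[Bha26] A. Bhardwaj. The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508, 2026.

[FS02] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures and Algorithms*, 20:403–440, 2002.

[GRRSV19] C. Godsil, D. Roberson, B. Rooney, R. Šámal, and A. Varvitsiotis. Graph homomorphisms via vector colorings. *European Journal of Combinatorics*, 79:244–261, 2019.

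[GW95] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[HN11] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 24:547–565, 2011.

[Kar99] H. Karloff. How good is the Goemans-Williamson MAX CUT algorithm? *SIAM Journal on Computing*, 29:336–350, 1999.

[KM02] M. Kapovich and J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology*, 41:1051–1107, 2002.

[Lar25] A. Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639, 2025.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[Mül66] C. Müller. *Spherical Harmonics.* Lecture Notes in Mathematics 17, Springer, 1966.

[Ope26] OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.

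[OW08] R. O'Donnell and Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. In *Proc. 40th STOC*, pages 335–344, 2008.

[RS09] P. Raghavendra and D. Steurer. How to round any CSP. In *Proc. 50th FOCS*, pages 586–594, 2009.

[SZ84] P.D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 52:213–240, 1984.

[TSSW00] L. Trevisan, G.B. Sorkin, M. Sudan, and D.P. Williamson. Gadgets, approximation, and linear programming. *SIAM Journal on Computing*, 29:2074–2097, 2000.
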